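# Sharp Smoothness Limits for Reformulations of Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Lee, and Panagou obtain a Lipschitz controller from a parametric Quadratic Program (QP) by restricting it to a ball around a known feasible controller. We determine how much smoother the result can be when the parameter set is open and both the data and the known controller are smooth. For every order of smoothness and every number of constraints, we give a closed-form controller that needs no constraint qualification. Its progress toward the desired input is optimal in the worst case, up to constant factors. In particular, a $C^1$ controller cannot always keep a constant fraction of the progress of the ball reformulation. If the desired and known inputs differ wherever the ball degenerates, a $C^{1,1}$ controller can keep any fraction below one, while a $C^2$ controller may keep none. We also prove that, for $C^{1,1}$ data with a locally uniform error bound, no known controller is needed: the QP minimizer is a uniform limit of feasible $C^{1,1}$ controllers. Under the same bound, a QP with quadratic data can have no feasible $C^2$ controller.

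## I. Introduction

We study the smoothness of controllers derived from the parametric QP

$$
\pi_{\rm qp}(x)=\operatorname*{argmin}_{u\in K(x)}\|u-\pi_{\rm des}(x)\|^2,\qquad
K(x)=\{u\in\mathbb R^m: a_i(x)^\top u\le b_i(x),\ i=1,\dots,p\}. \tag{1}
$$

Here $x\in\mathcal X\subset\mathbb R^n$, each $a_i(x)$ is a unit vector, and each $K(x)$ is nonempty. A controller $\pi:\mathcal X\to\mathbb R^m$ is *feasible* if $\pi(x)\in K(x)$ for all $x$.

Smooth data do not make $\pi_{\rm qp}$ Lipschitz [2], [3]. Agrawal, Lee, and Panagou [1] address this using a known feasible controller $\pi_{\rm f}$. Put

$$
s_i=b_i-a_i^\top\pi_{\rm f},\qquad r=\min_i s_i,\qquad v_{\rm des}=\pi_{\rm des}-\pi_{\rm f},\qquad d=\|v_{\rm des}\|.
$$

Their Second-Order Cone Problem (SOCP) is

$$
\pi_{\rm socp}(x)=\operatorname*{argmin}_{\|u-\pi_{\rm f}(x)\|\le r(x)}\|u-\pi_{\rm des}(x)\|^2. \tag{2}
$$

Its solution is feasible, and it is locally Lipschitz whenever the data and $\pi_{\rm f}$ are, even where Slater's Condition (SC) fails.

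Lipschitz continuity gives uniqueness of closed-loop trajectories. Designs such as backstepping [4] need more, because they differentiate the controller. One might hope to round the corners of (2) at a small cost. The following example rules this out in general.

**Example 1.** Let $\mathcal X=\mathbb R^3$ and $\pi_{\rm f}=0$, and consider

$$
\min_{u\in\mathbb R}\ (u-x_3)^2\quad\text{s.t.}\quad u\le (x_1-ix_2)^2,\quad i=1,\dots,p. \tag{3}
$$

At $x=(t,0,t^2)$, the SOCP returns the desired input $t^2$. Let $\pi$ be a feasible $C^1$ controller whose cost never exceeds that of $\pi_{\rm f}$. It vanishes on the plane $x_3=0$ and on the positive $x_3$-axis. Hence $\partial_3\pi(0)=0$ and $\pi(t,0,t^2)=o(t^2)$. So $\pi$ covers a vanishing fraction of the distance from $\pi_{\rm f}$ to $\pi_{\rm des}$.

We call the fraction of this distance that a controller covers its *gain*. Our main result finds the largest gain that can be guaranteed in terms of $r$ and $d$, for smooth data and smooth $\pi_{\rm f}$ on an open set. For controllers of class $C^{k,\alpha}$ and $\gamma=k+\alpha$, the answer on $0<r,d\le1$ is as follows, up to constant factors.

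| Smoothness | Optimal gain |
|---|---|
| $1\le\gamma\le2$ | $r/(d+r^{1/\gamma})$ |
| $2\le\gamma\le2p$ | $r^{\gamma/2}/(d+\sqrt r)$ |
| $2p\le\gamma\le 2p+1$ | $r^p/(d+\sqrt r)^{2p+1-\gamma}$ |
| $\gamma\ge2p+1$, and $C^\infty$ | $r^p$ |

The SOCP attains the endpoint $\gamma=1$.

*Literature Review:* The regularity of exact minimizers under constraint qualifications is surveyed in [3]. Smooth substitutes include Sontag's formula [5], the formula of Ong and Cortés [6], and the filters of Cohen et al. [7]. Their smoothness guarantees concern the region where the constraints can be met strictly. We are concerned with points where this fails, and the closest work there is [1].

In selection theory, finiteness principles reduce the existence of smooth [8] and Lipschitz [9] selections to conditions on finite sets. Ilmanen's lemma [10], [11] inserts a $C^{1,1}$ function between a semiconvex function and a semiconcave function above it. It yields a feasible $C^{1,1}$ controller when $m=1$ and, through Fourier–Motzkin elimination, when the $a_i$ are constant. Our existence theorem allows vector inputs and moving normals.

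We borrow three tools. The soft minimum used below is familiar from the theory of R-functions [12]. The gradient bound for nonnegative functions is Glaeser's [13]. Localizing at a square-root scale and then inducting on a dimension follows Fefferman and Phong [14].

*Contributions:* For open parameter sets and sufficiently smooth data, we

- construct, from a sufficiently smooth $\pi_{\rm f}$, closed-form controllers attaining every entry of the table (Theorem 1),
- prove that the single QP (3) prevents any feasible controller from improving an entry by more than a constant factor (Theorem 2),
- construct feasible $C^{1,1}$ controllers from an error bound, without being given $\pi_{\rm f}$ (Theorem 3),
- show that the last result fails for $C^2$, and that Lipschitz continuity of $K$ alone does not even give $C^1$ (Section IV).

The exponents have two sources. A smooth nonnegative slack of size $r$ stays comparable to $r$ over distances of order $\sqrt r$, which leaves room for smoothing. On the other hand, a nonzero nonnegative form in two variables that vanishes on $p$ lines has degree at least $2p$.

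## II. Preliminaries

Norms are Euclidean, $B(x,h)$ is an open ball, and $d_H$ is the Hausdorff distance. For a ball $U$, we write $\frac12U$ for the concentric ball of half the radius. The positive constants $c,C$ may change from line to line.

**Definition 1.** Write $\gamma\ge1$ as $k+\alpha$, with $k$ an integer and $0<\alpha\le1$. A function on an open set belongs to $\mathrm{Lip}^\gamma$ if it is $C^k$ and its $k$th derivative is locally $\alpha$-Hölder.

Thus $\mathrm{Lip}^1$ consists of the locally Lipschitz functions. We write $C^{1,1}$ for $\mathrm{Lip}^2$. All these classes are local.

**Definition 2.** At a point where $d(x)>0$, the **gain** of a controller $\pi$ is

$$
g_\pi(x)=1-\frac{\|\pi(x)-\pi_{\rm des}(x)\|}{d(x)}.
$$

Statements about gains refer only to such points. The controller $\pi_{\rm f}+\theta v_{\rm des}$ with $0\le\theta\le1$ has gain $\theta$. The SOCP has gain $g_{\rm socp}=\min(1,r/d)$.

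### Problem Statement

Fix $\gamma\ge1$ and $p\ge1$.

**Assumption 1.** The set $\mathcal X$ is open, and $a_i,b_i,\pi_{\rm des}\in\mathrm{Lip}^{\max(\gamma,2)}$.

**Assumption 2.** A feasible controller $\pi_{\rm f}\in\mathrm{Lip}^{\max(\gamma,2)}$ is given.

**Problem 1.** Call a function $G(r,d)\ge0$ *attainable* if every QP satisfying Assumptions 1 and 2 has a feasible $\pi\in\mathrm{Lip}^\gamma$ with $g_\pi\ge c\,G(r,d)$ on each compact subset of $\mathcal X$. The constant $c>0$ may depend on the QP and the subset. Find the largest attainable function on $(0,1]^2$, up to constant factors.

The controller in Problem 1 may depend on the whole QP in any way.

## III. Solution

### A. Main Result

Put $\beta=\max(1,\gamma/2)$ and $\tau=\max(0,2p+1-\gamma)$. The function in the table is

$$
G_\gamma(r,d)=
\begin{cases}
r^\beta/(d+r^{\beta/\gamma}), & \gamma\le 2p,\\
r^p/(d+\sqrt r)^{\tau}, & \gamma>2p.
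\end{cases} \tag{4}
$$

For $q>0$ and $t_1,\dots,t_N\ge0$, define the soft minimum

$$
\operatorname{smin}_q(t_1,\dots,t_N)=\Big(\sum_i t_i^{-q}\Big)^{-1/q},
$$

with value zero if some $t_i=0$. It lies between $N^{-1/q}\min_i t_i$ and $\min_i t_i$. Let

$$
\rho=\operatorname{smin}_1(s_1,\dots,s_p),\qquad Q=d^2+\sum_i s_i,\qquad \chi=(1+Q)^{-p}.
$$

Our controller is $\pi_\gamma=\pi_{\rm f}+\theta_\gamma v_{\rm des}$, where $\theta_\gamma=0$ if $r=0$, and otherwise

$$
\theta_\gamma=
\begin{cases}
\chi\,\rho^\beta\,(d^2+\rho^{2\beta/\gamma})^{-1/2}, & \gamma\le2p,\\
\chi\, s_1\cdots s_p\,Q^{-\tau/2}, & \gamma>2p.
\end{cases} \tag{5}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then:*

1. *The controller $\pi_\gamma$ is feasible. It is the unique minimizer of (2) with the radius $r$ replaced by $\theta_\gamma d$.*
2. *Its gain is at least $p^{-p}\chi\,G_\gamma(r,d)$.*
3. *It belongs to $\mathrm{Lip}^\gamma$. If the data and $\pi_{\rm f}$ are $C^\infty$, or analytic, then so is $\pi_{2p+1}$.*

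*Proof.* [First Claim] We show that $\theta_\gamma\le1$ and $\theta_\gamma d\le r$, and may assume $r>0$. Note that $\rho\le r\le Q$, that $d\le\sqrt Q$, and that $\chi Q^t\le1$ for $0\le t\le p$. If $\gamma\le2p$, then $1\le\beta\le p$ and

$$
\theta_\gamma\le\chi Q^{\beta-\beta/\gamma}\le1,\qquad
\theta_\gamma d\le r\chi Q^{\beta-1}\le r.
$$

If $\gamma>2p$, then $0\le\tau<1$ and $s_1\cdots s_p\le rQ^{p-1}$, so

$$
\theta_\gamma\le\chi Q^{p-\tau/2}\le1,\qquad
\theta_\gamma d\le r\chi Q^{p-(1+\tau)/2}\le r.
$$

Thus $\pi_\gamma$ is the projection of $\pi_{\rm des}$ onto the stated ball. It is feasible because $a_i^\top(\pi_\gamma-\pi_{\rm f})\le r\le s_i$.

[Second Claim] The gain equals $\theta_\gamma$. For $\gamma\le2p$, use $\rho\ge r/p$ and $(d^2+\rho^{2\beta/\gamma})^{1/2}\le d+r^{\beta/\gamma}$.

For $\gamma>2p$, put $S=\sum_i s_i\ge r$. Then $s_1\cdots s_p\ge r^{p-1}S/p$, and $S(d^2+S)^{-\tau/2}$ increases with $S$. Hence

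$$
\theta_\gamma\ge p^{-1}\chi\, r^p(d^2+r)^{-\tau/2}\ge p^{-1}\chi\, G_\gamma(r,d).
$$

[Third Claim] Membership in $\mathrm{Lip}^\gamma$ is Lemma 1 of the Appendix. The last assertion follows from $\pi_{2p+1}=\pi_{\rm f}+\chi s_1\cdots s_p\,v_{\rm des}$. ∎

The matching lower bound comes from Example 1.

**Theorem 2.** *Let $\pi$ be a feasible controller for (3) with $g_\pi\ge0$. Then:*

1. *If $\pi\in\mathrm{Lip}^\gamma$, there is a constant $C$ such that*
$$
g_\pi(\sqrt r,0,d)\le C\,G_\gamma(r,d)\qquad\text{for all } r,d\in(0,1].
$$
2. *If $\pi\in C^1$, then $g_\pi/g_{\rm socp}\to0$ along $(t,0,t^2)$ as $t\downarrow0$.*
3. *If $p\ge2$ and $\pi\in C^2$, then $g_\pi/g_{\rm socp}\to0$ along $(t,0,1)$ as $t\downarrow0$. This also holds if $\mathcal X$ is replaced by $\{x_3>0\}$.*

At $x=(\sqrt r,0,d)$ we have $r(x)=r$ and $d(x)=d$. Theorems 1 and 2 therefore show that $G_\gamma$ solves Problem 1.

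*Proof.* Nonnegative gain means $|\pi(x)-x_3|\le|x_3|$ for $x_3\ne0$. With feasibility and continuity, this gives

$$
\pi(x_1,x_2,0)=0,\qquad 0\le\pi(x)\le\min_i(x_1-ix_2)^2\quad\text{for }x_3\ge0. \tag{6}
$$

Write $t=\sqrt r$ and $g=g_\pi(t,0,d)$, and note that $g\le\pi(t,0,d)/d$.

[First Claim] For $\gamma=1$, we have $g\le\min(1,r/d)\le2G_1$.

Let $1<\gamma\le2$, and put $h=r^{1/\gamma}$. If $d\ge h$, then $g\le r/d\le2G_\gamma$. Suppose $d<h$. By (6) and the mean value theorem, $\partial_3\pi(t,0,z)\le r/h$ for some $z\in(0,h)$. Hölder continuity of $\partial_3\pi$ then gives

$$
g\le\max_{0\le z\le h}\partial_3\pi(t,0,z)\le \frac rh+Ch^{\gamma-1}=(1+C)\frac rh\le 2(1+C)G_\gamma.
$$

Next let $2<\gamma\le2p+1$, so that $k\le2p$ in Definition 1. By (6) and Lemma 2,

$$
\partial_1^{j_1}\partial_2^{j_2}\pi(0,0,z)=0\qquad\text{for } z\ge0,\quad j_1+j_2\le\min(k,2p-1). \tag{7}
$$

Differentiating in $z$ shows that all derivatives of order at most $k$ vanish at the origin, except possibly those of order $2p$ in $(x_1,x_2)$ alone. These vanish too, since $\pi(x_1,x_2,0)=0$. Taylor's theorem yields

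$$
\|D^j\pi(x)\|\le C\|x\|^{\gamma-j}\qquad\text{for } j\le k,\quad x\in[0,1]^3. \tag{8}
$$

There are three cases.

- If $d\le t$, integrating (8) with $j=1$ in the third variable gives $g\le Ct^{\gamma-1}$.
- If $d>t$ and $\gamma\le2p$, then $k\le2p-1$. Taylor's theorem in $x_1$ and (7) give $g\le Ct^\gamma/d$.
- If $d>t$ and $\gamma>2p$, then $k=2p$. Taylor's theorem in $x_1$, (7), and (8) with $j=2p$ give $g\le Ct^{2p}d^{\gamma-2p-1}$.

Each bound is at most $CG_\gamma$. Finally, if $\gamma>2p+1$, then $\pi\in\mathrm{Lip}^{2p+1}$ and $G_\gamma=G_{2p+1}$.

[Second Claim] By (6), $\partial_3\pi(0)=0$. Hence $g_\pi(t,0,t^2)\le\max_{0\le z\le t^2}\partial_3\pi(t,0,z)\to0$, whereas $g_{\rm socp}(t,0,t^2)=1$.

[Third Claim] Lemma 2, applied to $\pi(\cdot,\cdot,1)$, gives $\pi(t,0,1)=o(t^2)$, whereas $g_{\rm socp}(t,0,1)=t^2$. This uses only the plane $x_3=1$. ∎

The second claim shows that "Lipschitz" in [1, Theorem 1] cannot be replaced by "$C^1$", even with polynomial data and any fixed fractional loss of gain. That obstruction needs a point where $r=d=0$. Without such points, one more derivative is available at an arbitrarily small loss.

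**Corollary 1.** *Let Assumptions 1 and 2 hold with $\gamma=2$, and suppose $r+d>0$ on $\mathcal X$. For every $\varepsilon>0$ there is a feasible $\pi\in C^{1,1}$ with $g_\pi\ge(1-\varepsilon)g_{\rm socp}$ on $\mathcal X$.*

*Proof.* Choose an even integer $q>0$ with $(p+1)^{-1/q}\ge1-\varepsilon$. Put $\pi=\pi_{\rm f}+\theta v_{\rm des}$, where $\theta=0$ if $r=0$, and otherwise

$$
\theta=\Big(1+\sum_i(d/s_i)^q\Big)^{-1/q}.
$$

On $\{r>0\}$, this is a smooth function of $d^2,s_1,\dots,s_p$. On $\{d>0\}$, it equals $\operatorname{smin}_q(1,s_1/d,\dots,s_p/d)$, which is $C^{1,1}$ by Lemma 1. These two open sets cover $\mathcal X$. The bounds $(1-\varepsilon)g_{\rm socp}\le\theta\le g_{\rm socp}$ give the gain and feasibility. ∎

**Remark 1.** By the third claim of Theorem 2, Corollary 1 fails for $C^2$ once $p\ge2$, with any positive constant in place of $1-\varepsilon$.

### B. Constructing a Differentiable Feasible Controller

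We now drop Assumption 2. Two centers are proposed in [1]. The analytic center needs SC. The Steiner point needs a Lipschitz, compact-valued $K$, and Example 3 below shows that this hypothesis does not provide a $C^1$ controller. We use an error bound instead. Let

$$
V(x,u)=\max\big(0,\ \max_i\,(a_i(x)^\top u-b_i(x))\big).
$$

**Assumption 3.** On each compact subset of $\mathcal X\times\mathbb R^m$ there is a constant $H$ such that $\operatorname{dist}(u,K(x))\le H\,V(x,u)$.

This is a form of Robinson stability [15]. It holds when the $a_i$ are constant [16], and when SC holds at every $x$ [17]. It also covers systems of neither kind, such as the normalized form of

$$
|u_1|\le1,\qquad 0\le u_2\le x_1^2(1+u_1)+x_2^2(1-u_1).
$$

For this system, the bound follows by clipping first $u_1$ and then $u_2$.

**Theorem 3.** *Let Assumption 1 hold with $\gamma=2$, and let Assumption 3 hold. Then:*

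1. *For every $\varepsilon>0$ there is a feasible $\pi_{\rm f}\in C^{1,1}$ with $\|\pi_{\rm f}-\pi_{\rm qp}\|\le\varepsilon$ on $\mathcal X$.*
2. *Suppose $K$ is compact-valued, and let $r^*(x)$ be the inradius of $K(x)$. There is a closed ball contained in $K(x)$ whose center and radius are $C^{1,1}$ functions of $x$, and whose radius is at least $3^{-m}r^*(x)$.*

The proof fixes one coordinate of $u$ at a time. The following property survives that operation.

**Definition 3.** Let $U\subset\mathbb R^n$ be an open ball of radius $R\le1$, and let $M\ge1$. A map $T:U\rightrightarrows\mathbb R^m$ with nonempty compact convex values is **$M$-tame** if:

- **(T1)** $\operatorname{diam}T(x)\le MR^2$ for all $x\in U$.
- **(T2)** $d_H(T(x),T(x'))\le M\|x-x'\|$ for all $x,x'\in U$.
- **(T3)** Whenever finitely many pairs $(x_l,u_l)$ satisfy $u_l\in T(x_l)$, $\operatorname{diam}\{x_l\}\le h$, and $\operatorname{diam}\{u_l\}\le e$, every convex combination $(\bar x,\bar u)$ of them satisfies $\operatorname{dist}(\bar u,T(\bar x))\le Mh(h+e)$.

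We call a point $u$ of a compact convex set $P$ **$\lambda$-central** if $\varphi(u)\ge\lambda\max_P\varphi$ for every affine function $\varphi$ that is nonnegative on $P$. The $\lambda$-central points of $P$ form a convex set. Lemma 4 of the Appendix shows that a tame map has a $3^{-m}$-central $C^{1,1}$ selection on $\frac12U$.

*Proof of Theorem 3.* Fix $x_0\in\mathcal X$, $u_0\in K(x_0)$, and $\omega>0$. Let $\mathcal B$ be the closed ball of radius $\omega$ about $u_0$. By Assumption 3, there is a ball $U$ about $x_0$, of radius at most one and with closure in $\mathcal X$, on which $\operatorname{dist}(u_0,K(x))\le\omega/2$. We show that $T(x)=K(x)\cap\mathcal B$ is tame on $U$.

Let $x\in U$ and $u\in\mathcal B$. Let $u'$ and $z$ be the projections of $u$ and $u_0$ onto $K(x)$. Put $\Delta=\|u-u'\|$ and $t=\Delta/(\Delta+\omega/2)$. The point $(1-t)u'+tz$ belongs to $K(x)$. Its distance from $u_0$ is at most $(1-t)(\omega+\Delta)+t\omega/2=\omega$, and its distance from $u$ is at most $\Delta+3t\omega/2\le4\Delta$. Therefore

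$$
\operatorname{dist}(u,T(x))\le4H\,V(x,u)\qquad\text{on }U\times\mathcal B. \tag{9}
$$

Property (T1) holds for large $M$. If $u\in T(x')$, then $V(x,u)\le C\|x-x'\|$, so (9) gives (T2).

For (T3), let $\lambda_l$ be the weights of the combination, and put $c_i(x,u)=a_i(x)^\top u-b_i(x)$. Since $c_i(\cdot,\bar u)$ has a Lipschitz gradient on $U$, uniformly in $\bar u\in\mathcal B$,

$$
\begin{aligned}
0\ge\sum_l\lambda_lc_i(x_l,u_l)
&=\sum_l\lambda_lc_i(x_l,\bar u)+\sum_l\lambda_l\big(a_i(x_l)-a_i(\bar x)\big)^\top(u_l-\bar u)\\
&\ge c_i(\bar x,\bar u)-Ch^2-Che.
\end{aligned}
$$

Now (9) gives (T3). Lemma 4 therefore provides a $3^{-m}$-central $C^{1,1}$ selection of $T$ near $x_0$.

[First Claim] The map $\pi_{\rm qp}$ is continuous. Indeed, if $x_l\to x$, Assumption 3 gives points of $K(x_l)$ converging to $\pi_{\rm qp}(x)$. Hence $\pi_{\rm qp}(x_l)$ is bounded, and each of its limit points is feasible and optimal at $x$.

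Take $u_0=\pi_{\rm qp}(x_0)$ and $\omega=\varepsilon/2$. The selection above is within $\varepsilon$ of $\pi_{\rm qp}$ near $x_0$. Combine these local selections by a smooth, locally finite partition of unity. Convex combinations preserve feasibility and the distance bound.

[Second Claim] Compactness of $K(x_0)$ gives $\max_i a_i(x_0)^\top u\ge c\|u\|$ for all $u$. This persists near $x_0$ with $c/2$ in place of $c$, so the sets $K(x)$ are uniformly bounded there. Taking $\omega$ large and $U$ small makes $T=K$.

A partition of unity now gives a $3^{-m}$-central selection $\pi_{\rm f}\in C^{1,1}$. Its slacks satisfy

$$
s_i(x)\ge3^{-m}\max_{u\in K(x)}\big(b_i(x)-a_i(x)^\top u\big)\ge2\cdot3^{-m}r^*(x).
$$

Use the center $\pi_{\rm f}$ and the radius $\operatorname{smin}_q(s_1,\dots,s_p)$, with $p^{-1/q}\ge1/2$. The radius is $C^{1,1}$ by Lemma 1. ∎

## IV. Case Studies

We first return to Example 1 with $p=2$, where $\rho=s_1s_2/(s_1+s_2)$. Formula (5) gives the controllers below. The last two columns show the order of the gain as $t\downarrow0$. By Theorem 2, no feasible controller with nonnegative gain in the same class has a better order.

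| Controller | Class | At $(t,0,t^2)$ | At $(t,0,1)$ |
|---|---|---|---|
| $\pi_{\rm socp}$ | $\mathrm{Lip}^1$ | $1$ | $t^2$ |
| $\pi_2=\chi\rho x_3/\sqrt{x_3^2+\rho}$ | $\mathrm{Lip}^2$ | $t$ | $t^2$ |
| $\pi_4=\chi\rho^2x_3/\sqrt{x_3^2+\rho}$ | $\mathrm{Lip}^4$ | $t^3$ | $t^4$ |
| $\pi_5=\chi s_1s_2x_3$ | analytic | $t^4$ | $t^4$ |

The next example shows that the smoothness in Theorem 3 is optimal.

**Example 2.** For $x\in\mathbb R^2$ and $u\in\mathbb R$, impose

$$
u\ge0,\qquad u\ge\tfrac52x_1x_2-x_1^2-x_2^2,\qquad u\le x_1^2,\qquad u\le x_2^2.
$$

The set $K(x)$ is nonempty because $2a^2+b^2\ge\frac52ab$ for all real $a,b$. The normals are constant, so Assumption 3 holds.

Suppose $\pi\in C^2$ is feasible. It is nonnegative and vanishes on both axes. At the origin, its gradient is zero and its Hessian is positive semidefinite with zero diagonal, hence zero. Thus $\pi(t,t)=o(t^2)$, which contradicts $\pi(t,t)\ge t^2/2$. The obstruction is the failure of interpolation in the order on symmetric matrices, related to Kadison's anti-lattice theorem [18].

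Assumption 3 cannot be replaced by the hypothesis used for the Steiner point in [1, Corollary 3].

**Example 3.** Let $\mathcal X$ be the open unit disk, and impose on $u\in\mathbb R^2$

$$
u_2=0,\qquad u_2+(x_1^2+x_2^4)u_1=x_1x_2^4,\qquad |u_1|\le x_2^2.
$$

These are six inequalities with nonvanishing normals, so the normalized data are analytic on $\mathbb R^2$. Put $F(a,b)=ab^2/(a^2+b^2)$ and $F(0,0)=0$. Since $|F(a,b)|\le|b|/2$,

$$
K(x)=\{(F(x_1,x_2^2),\,0)\}.
$$

The function $F$ is homogeneous of degree one and smooth away from the origin, so it is Lipschitz. Thus $K$ is Lipschitz and compact-valued. The $x_1$-derivative of $F(x_1,x_2^2)$ equals $1$ at $(0,t)$ and $0$ at $(t,0)$ for $t\ne0$. The only feasible controller is therefore not $C^1$.

Finally, the parameter set must be open in Corollary 1.

**Example 4.** On $[0,1]^2$, take the constraints $u\le x_1$ and $u\le x_2$, with $\pi_{\rm f}=0$ and $\pi_{\rm des}=1$. A feasible controller with nonnegative gain vanishes on both axes. If it is $C^1$ up to the boundary, its gain at $(t,t)$ is $o(t)$, while $g_{\rm socp}=t$.

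## V. Conclusions

For smooth data and a smooth feasible controller on an open set, the function $G_\gamma$ gives the worst-case price of each order of smoothness, up to constant factors. The reformulation of [1] is optimal in this sense among Lipschitz controllers, and smoothness beyond order $2p+1$ costs nothing further. Under an error bound, feasible $C^{1,1}$ controllers exist and approximate the QP minimizer, while feasible $C^2$ controllers need not exist. The construction in Theorem 3 uses partitions of unity. Whether it can be replaced by a closed-form expression is left open.

## Appendix

**Lemma 1.** *(a) If $s_1,\dots,s_N$ are nonnegative $C^{1,1}$ functions on an open set $\mathcal X$ and $q>0$, then $\operatorname{smin}_q(s_1,\dots,s_N)\in C^{1,1}$.*

*(b) Under Assumptions 1 and 2, $\theta_\gamma v_{\rm des}\in\mathrm{Lip}^\gamma$.*

*Proof.* For (a), set $\gamma=2$ and $r=\min_i s_i$. Both statements are local. Fix an open ball $U$ and a larger concentric ball $U'$ with closure in $\mathcal X$.

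**Step 1: Glaeser's inequality.** Let $s\ge0$ be $C^{1,1}$. Taylor's theorem gives

$$
0\le s(x)-h\|\nabla s(x)\|+Ch^2
$$

for $x\in U'$ and $0\le h\le h_0$, with some $h_0>0$. Taking $h=c\sqrt{s(x)}$ yields $\|\nabla s\|\le C\sqrt s$ where $s>0$. At zeros of $s$, the gradient vanishes. Hence $\sqrt{s+\epsilon}$ is Lipschitz on $U'$ uniformly in $\epsilon>0$, and so is $\sqrt s$.

**Step 2: Rescaling.** Let $\ell=\eta\ell_0$, where $\ell_0\ge0$ is Lipschitz on $U'$. Take $\eta>0$ so small that $\ell\le1$ and $B_x:=B(x,\ell(x))\subset U'$ for $x\in U$.

Write $f\prec\mu$ if, for all $x\in U$ with $\ell(x)>0$, the function $y\mapsto f(x+\ell(x)y)$ has $C^{k,\alpha}$ norm at most $C\mu(x)$ on the unit ball. Write $f\sim\mu$ if also $f\ge c\mu(x)>0$ on $B_x$. Both relations respect sums and products. Moreover, $f\sim\mu$ implies $f^t\sim\mu^t$ for every real $t$, because powers are smooth on compact subintervals of $(0,\infty)$.

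If $s\ge0$ belongs to $\mathrm{Lip}^{\max(\gamma,2)}$, its rescaled first-order Taylor remainder has norm $O(\ell^2)$. By Step 1, its linear term has norm $O(\ell\sqrt s)$. This gives the first of the relations

$$
s\prec s+\ell^2,\qquad v_{\rm des}\prec d+\ell,\qquad \chi\prec1. \tag{10}
$$

The other two follow directly from the chain rule. Also, any fixed Lipschitz function that is at least $\ell_0$ stays within a factor two of its value at $x$ on $B_x$, once $\eta$ is small.

**Step 3: Crossing the zero set.** We claim that if $v\prec\ell^\gamma$ and $v=0$ on $Z=\{x\in U:\ell(x)=0\}$, then $v\in\mathrm{Lip}^\gamma$ on $U$.

For $j\le k$, let $v_j$ equal $D^jv$ off $Z$ and zero on $Z$. Then

$$
\|v_j(x)\|\le C\ell(x)^{\gamma-j}\le C\|x-z\|^{\gamma-j}\qquad\text{for every } z\in Z.
$$

For $j<k$ the exponent exceeds one, so $Dv_j=v_{j+1}$ also holds on $Z$. Now take $x,x'\in U$ with $\ell(x')\le\ell(x)$. If $x'\in B_x$, the relation $v\prec\ell^\gamma$ gives $\|v_k(x)-v_k(x')\|\le C\|x-x'\|^\alpha$. Otherwise both $\|v_k(x)\|$ and $\|v_k(x')\|$ are at most $C\ell(x)^\alpha\le C\|x-x'\|^\alpha$. This proves the claim.

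**Step 4: Proof of (a).** Take $\ell_0=\sqrt r$, which is Lipschitz by Step 1. By Step 2, $s_i\sim s_i$, and hence $\operatorname{smin}_q(s_1,\dots,s_N)\sim r=\eta^{-2}\ell^2$. Apply Step 3.

**Step 5: Proof of (b).** Suppose $\gamma\le2p$. Put $\sigma=d+r^{\beta/\gamma}$ and $\ell_0=\min(\sigma,\sqrt r)$. Both are Lipschitz, since $\beta/\gamma\ge1/2$. As in Step 4, $\rho\sim r$. Step 2 also gives

$$
v_{\rm des}\prec\sigma,\qquad d^2+\rho^{2\beta/\gamma}\sim\sigma^2.
$$

Therefore $\theta_\gamma v_{\rm des}\prec r^\beta$. Since $r^\beta\le\sigma^\gamma$ and $r^\beta\le Cr^{\gamma/2}$, we have $r^\beta\le C\ell^\gamma$, and Step 3 applies.

Suppose $2p<\gamma<2p+1$, and take $\ell_0=\sqrt Q$. Steps 1 and 2 give $s_i\prec Q$, $Q\sim Q$, and $v_{\rm des}\prec\sqrt Q$. Hence

$$
\theta_\gamma v_{\rm des}\prec Q^{p-\tau/2+1/2}=Q^{\gamma/2},
$$

and Step 3 applies again. For $\gamma\ge2p+1$, the function is a product of $\mathrm{Lip}^\gamma$ functions. ∎

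**Lemma 2.** *Let $f\ge0$ be $C^k$ near $0\in\mathbb R^2$, and suppose it vanishes on the lines $y_1=iy_2$, $i=1,\dots,p$. Then all derivatives of $f$ of order at most $\min(k,2p-1)$ vanish at $0$.*

*Proof.* Suppose the Taylor polynomial of order $k$ is nonzero. Let $P$ be its lowest nonzero homogeneous part, of degree $j$. Then $P(y)=\lim_{t\downarrow0}t^{-j}f(ty)$. Hence $P(\cdot,1)$ is a nonzero, nonnegative polynomial vanishing at $1,\dots,p$. Each of these roots has even multiplicity, so $j\ge2p$. ∎

In the last two lemmas, $T$ is $M$-tame on a ball $U$ of radius $R$, and all constants depend only on $m,n,M$. Put

$$
f_j^+(x)=\max_{u\in T(x)}u_j,\qquad f_j^-(x)=\min_{u\in T(x)}u_j,\qquad \delta(x)=\max_j\big(f_j^+(x)-f_j^-(x)\big).
$$

Note that $\delta(x)\le\operatorname{diam}T(x)\le\sqrt m\,\delta(x)$.

**Lemma 3.** *There is $\eta>0$ with the following property. Put $\ell=\eta\sqrt\delta$, and let $x\in\frac12U$ satisfy $\delta(x)>0$. Then $\ell(x)\le R/4$, and there are vectors $\xi_1,\dots,\xi_m$ of norm at most $C$ such that*

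$$
|f_j^\pm(x+y)-f_j^\pm(x)-\xi_j^\top y|\le\delta(x)/20\qquad\text{for }\|y\|\le\ell(x). \tag{11}
$$

*Proof.* Write $\delta=\delta(x)$, fix $j$, and put $h=\epsilon\sqrt\delta$ with $0<\epsilon<1$ small. By (T1), we may assume $h\le R/4$. Let $\Gamma$ be the convex hull of the compact set

$$
\{(y,u):\|y\|\le h,\ u\in T(x+y)\}.
$$

Let $F^+(y)$ and $F^-(y)$ be the largest and smallest values of $u_j$ with $(y,u)\in\Gamma$. Then $F^+$ is concave and $F^-$ is convex.

By (T2), the inputs involved form a set of diameter at most $\sqrt m\,\delta+2Mh$. Thus (T3) gives

$$
0\le\pm\big(F^\pm(y)-f_j^\pm(x+y)\big)\le E,\qquad E:=Ch(h+\delta).
$$

Since $\delta\le M$, we have both $E\le C\epsilon\delta$ and $E\le Ch$. Put $W=F^+(0)-F^-(0)\le\delta+2E$.

Choose a supergradient $\xi$ of $F^+$ and a subgradient $\xi'$ of $F^-$ at $0$. For $\|y\|\le h$,

$$
F^-(0)+\xi'^\top y\le F^-(y)\le F^+(y)\le F^+(0)+\xi^\top y.
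$$

It follows that $h\|\xi-\xi'\|\le W$, and then that $|F^\pm(y)-F^\pm(0)-\xi^\top y|\le2W$.

A convex or concave function on this ball that vanishes at $0$ and has absolute value at most $2W$ has absolute value at most $2W\|y\|/h$ at $y$. So, with $\xi_j=\xi$ and $\|y\|\le\epsilon h$, the left side of (11) is at most $2\epsilon W+E\le C\epsilon\delta$. Choose $\epsilon$ with $C\epsilon\le1/20$, and set $\eta=\epsilon^2$.

Finally, if $\xi\ne0$, take $y=-h\xi/\|\xi\|$. Then $h\|\xi\|\le F^+(0)-F^+(y)\le Mh+E\le Ch$. ∎

**Lemma 4.** *There is a $C^1$ map $F:\frac12U\to\mathbb R^m$ such that $DF$ is $C$-Lipschitz and $F(x)$ is a $3^{-m}$-central point of $T(x)$ for every $x\in\frac12U$.*

*Proof.* We use induction on $m$, for all $M$ and $U$ at once. The case $m=0$ is trivial. Let $m\ge1$, and let $\Omega=\{x\in\frac12U:\delta(x)>0\}$, which is open. By (11), for $x\in\Omega$,

$$
0.9\,\delta(x)\le\delta(x')\le1.1\,\delta(x)\qquad\text{for }x'\in B(x,\ell(x)). \tag{12}
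$$

**Step 1: Local selections.** Fix $x\in\Omega$ and an index $j$ attaining the maximum in $\delta(x)$. On $B(x,\ell(x))$, define

$$
\phi(x')=\tfrac12\big(f_j^+(x)+f_j^-(x)\big)+\xi_j^\top(x'-x),\qquad
T'(x')=\{u\in T(x'):u_j=\phi(x')\}.
$$

By (11), both $f_j^+-\phi$ and $\phi-f_j^-$ lie between $0.45\,\delta(x)$ and $0.55\,\delta(x)$ on this ball.

Given $z\in T(x')$, choose $z'\in T(x')$ whose $j$th coordinate is extreme on the other side of $\phi(x')$. Either side will do if $z_j=\phi(x')$. Then

$$
(1-t)z+tz'\in T'(x'),\qquad
t=\frac{|z_j-\phi(x')|}{|z_j-z'_j|}\le\min\Big(\frac23,\ \frac{|z_j-\phi(x')|}{0.45\,\delta(x)}\Big).
$$

This has two consequences. First, $\max_{T'(x')}\varphi\ge\frac13\max_{T(x')}\varphi$ for every affine $\varphi$ that is nonnegative on $T(x')$. Hence a $3^{-(m-1)}$-central point of $T'(x')$ is $3^{-m}$-central in $T(x')$.

Second, $\|z-z'\|\le1.1\sqrt m\,\delta(x)$ by (12), so $\operatorname{dist}(z,T'(x'))\le3\sqrt m\,|z_j-\phi(x')|$. Applying this to the projection of any $u\in\mathbb R^m$ onto $T(x')$ gives

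$$
\operatorname{dist}(u,T'(x'))\le C\big(\operatorname{dist}(u,T(x'))+|u_j-\phi(x')|\big). \tag{13}
$$

Delete the $j$th coordinate from the values of $T'$. We check that the resulting map into $\mathbb R^{m-1}$ is $M'$-tame on $B(x,\ell(x))$, with $M'$ depending only on $m,n,M$.

- (T1) follows from (12), since $\delta(x)=\eta^{-2}\ell(x)^2$.
- (T2) follows from (13), property (T2) of $T$, and $\|\xi_j\|\le C$.
- For (T3), restoring the $j$th coordinate increases $e$ by at most $Ch$. Since $\phi$ is affine, every convex combination satisfies $\bar u_j=\phi(\bar x)$. Now use (13) and property (T3) of $T$.

Apply the induction hypothesis and restore the affine coordinate. We obtain a $3^{-m}$-central selection of $T$ on $B(x,\ell(x)/2)$ whose derivative is $C$-Lipschitz.

**Step 2: Patching on $\Omega$.** Choose a maximal family $x_\nu\in\Omega$ for which the balls $B(x_\nu,\ell_\nu/20)$ are disjoint, where $\ell_\nu=\ell(x_\nu)$. By maximality and (12), the balls $B(x_\nu,\ell_\nu/8)$ cover $\Omega$.

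For $x\in\Omega$, put $N_x=B(x,\ell(x)/10)$. If $B(x_\nu,\ell_\nu/4)$ meets $N_x$, then (12) shows that $\ell_\nu$ and $\ell(x)$ differ by a factor of at most $1.2$. Hence $N_x\subset B(x_\nu,\ell_\nu/2)$. By disjointness and a volume count, at most $C$ indices have this property.

Take rescaled bump functions equal to one on $B(x_\nu,\ell_\nu/8)$ and supported in $B(x_\nu,\ell_\nu/4)$, and divide them by their sum. This gives a partition of unity $\psi_\nu$ on $\Omega$ with $\|D^i\psi_\nu\|\le C\ell_\nu^{-i}$ for $i\le2$. Let $F_\nu$ be the selection from Step 1 at $x_\nu$, and put

$$
F=\sum_\nu\psi_\nu F_\nu\qquad\text{on }\Omega.
$$

This is a $3^{-m}$-central selection.

For two indices $\nu,\mu$ as above, $F_\nu$ and $F_\mu$ both select from $T$ on $N_x$. Thus $\|F_\nu-F_\mu\|\le C\ell(x)^2$ there. The derivative of this difference is $C$-Lipschitz, so Taylor's theorem bounds it by $C\ell(x)$ on $N_x$. The product rule, applied to

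$$
F=F_\mu+\sum_\nu\psi_\nu(F_\nu-F_\mu),
$$

shows that $DF$ is $C$-Lipschitz near $x$, with $C$ independent of $x\in\Omega$.

**Step 3: Crossing the zero set.** On $Z=\frac12U\setminus\Omega$, the set $T(x)$ is a single point, which we take as $F(x)$. By (T2), $F$ is continuous at every point of $Z$. We claim that

$$
\|F(x+y)+F(x-y)-2F(x)\|\le C\|y\|^2\qquad\text{whenever }x\pm y\in\tfrac12U. \tag{14}
$$

If the segment from $x-y$ to $x+y$ lies in $\Omega$, this follows from Step 2.

Otherwise the segment contains a point $z\in Z$. Then (12) forces $\ell(x)\le\|y\|$, so $\operatorname{diam}T(x)\le C\|y\|^2$. Also, $\|F(x\pm y)-F(z)\|\le2M\|y\|$ by (T2). By (T3), the midpoint of $F(x+y)$ and $F(x-y)$ is within $C\|y\|^2$ of $T(x)$, and hence of $F(x)$. This proves (14).

Mollification preserves (14) on smaller balls, so the mollifications of $F$ have second derivatives bounded by $C$. They converge locally uniformly to $F$. By the Arzelà–Ascoli theorem, $F$ is $C^1$ and $DF$ is $C$-Lipschitz on $\frac12U$. ∎
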